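\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ARE}{ARE}

\title{\Large Informative Label Missingness at Singular Bayes Boundaries:\\
Exact Excess Risk and the Rates of Gaussian Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

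\begin{abstract}
The comparison of completely and partially classified samples rests on a
quadratic expansion of the plug-in excess risk, which is known when the active
Bayes faces are regular and meet transversally. We find the leading term
without these assumptions. For polynomial log-odds with rapidly decaying
densities, and for analytic log-odds on a compact support defined by polynomial
inequalities, it is a convex homogeneous function of the estimation error times
a power of a logarithm. No classifier improves the resulting rate in the local
minimax sense. When tied densities are $C^1$ and never tangent, a quadratic
expansion holds if and only if ties among three or more classes have surface
measure zero. For $g$ distinct Gaussian classes in $\R^p$ we determine all
possible rates. Unless the Bayes rule is constant, the expected excess risk is
asymptotic to a positive multiple of $n^{-1}$, of $n^{-1}\log n$, or of
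$n^{-1+2^{-j-1}}$ with $1\le j\le\min(p,g-1)$. We extend the criterion for
favourable missingness to all these cases, and show that one non-transversal
junction can make the usual trace criterion select the wrong experiment.
\end{abstract}

\section{Introduction}

The efficiency of an estimated discriminant rule is traditionally measured by
the leading term of its expected excess error
\citep{efron1975,oneill1980}. By this measure, removing class labels at random
is harmful \citep{oneill1978}. \citet{ahfock2020} showed that the conclusion
can be reversed for two Gaussian classes when the chance of a missing label
depends on the difficulty of classifying the observation, since the
missing-label indicators then carry information about the rule.

\citet{sm2026} developed the multiclass theory of this effect. Their central
result, Theorem~4.2, is the expansion
\begin{equation}
R(\theta_0+h)-R^*=\tfrac12h^\top H_Rh+o(\|h\|^2),
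\label{eq:old}
\end{equation}
where $H_R$ is a sum of integrals over the active pairwise faces of the Bayes
boundary. It gives an expected excess risk of order $n^{-1}$. If $A$ and $J$
are the information matrices under complete and partial classification, the
better experiment is identified by the sign of
$\Delta_R=\tr\{H_R(A^{-1}-J^{-1})\}$. The theorem requires $C^2$ densities, a
boundary interior to the support, regular faces and transversal junctions. In
unbounded problems it also requires tail, exhaustion and integrability
conditions. Its authors leave nonregular boundaries open.

Related recent work has stayed close to the regular case. The matrix $H_R$ has
been used to design label acquisition \citep{sm2026b}. \citet{wu2026} obtain
\eqref{eq:old} for two Weibull classes and exclude tangent roots.
\citet{zhou2026} treat two exponential classes whose threshold may lie at the
end of the support, where the order is still $n^{-1}$. For two classes,
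\citet{wang2026} give the bound $O_p(n^{-(1+\alpha)/2})$ under an assumed
margin exponent $\alpha$, in the sense of \citet{mammen1999} and
\citet{audibert2007}. Such a bound does not say which exponents a model can
have. Nor can it rank two experiments, because they differ only in the leading
constant.

This paper determines both the order and the constant. For analytic models,
with no assumption on the shape of the Bayes boundary, we prove that
\begin{equation}
R(\theta_0+h)-R^*
=\bigl\{Q(h)+o(\|h\|^{1+\kappa})\bigr\}\Bigl(\log\frac1{\|h\|}\Bigr)^{m-1}.
\label{eq:new}
\end{equation}
Here $\kappa>0$ is rational, $m\le p$ is a positive integer, and $Q$ is a
nonzero convex function, positively homogeneous of degree $1+\kappa$. For
polynomial log-odds the required tail control is part of the conclusion. For
$C^1$ models without tangencies we compute $Q$, and we replace transversality
by a condition that is necessary and sufficient for \eqref{eq:old}.

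We then find every pair $(\kappa,m)$ that arises in Gaussian discrimination.
A Bayes region can be any intersection of regions bounded by quadrics, yet the
list is short. The orders slower than $n^{-1}$ are
\[
n^{-3/4},\quad n^{-7/8},\quad n^{-15/16},\quad\ldots
\qquad\text{and}\qquad n^{-1}\log n,
\]
where the sequence has $\min(p,g-1)$ terms and the last order needs $p\ge2$.

Several tools come from other fields. Volume asymptotics by resolution of
singularities are classical, and their statistical use is due in particular to
\citet{watanabe2009} and \citet{lin2014}. Our margin law is modelled on
multivariate regular variation \citep{resnick2007}. Second derivatives given by
integrals over cell interfaces also occur in semi-discrete transport
\citep{kitagawa2019} and optimal allocation \citep{feng2024}. The chain of
inequalities $y_{i+1}^2\le y_i$, which realizes the dyadic rates, is the
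standard example in the theory of H\"older error bounds
\citep{wangpang1994,sturm2000}. To our knowledge, the multiclass expansion
\eqref{eq:new}, the exact condition for \eqref{eq:old} and the completeness of
the Gaussian list are new.

Section~\ref{sec:model} sets out the model and defines margin laws.
Section~\ref{sec:risk} gives the risk expansions, and Section~\ref{sec:info}
applies them to informative missingness. Section~\ref{sec:qda} treats quadratic
discriminant analysis. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the
scope of the results and conclude. All proofs are in the supplementary
sections.

\section{General model and margin laws}
\label{sec:model}

Let $Y\in\Y\subseteq\R^p$ be the feature vector and $Z\in\{1,\ldots,g\}$ its
label, where $\Y$ is the closure of an open set. Write
$r_k(y;\theta)=\pi_kf_k(y;\theta)$ for the prior-weighted class densities, with
$\theta$ in an open Euclidean set. We assume that $r_k$ and $\nabla_\theta r_k$
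are jointly continuous. At the true value $\theta_0$ put
\[
r_k^0=r_k(\cdot;\theta_0),\qquad g_{kl}=r_k^0-r_l^0,\qquad
b_{kl}=\nabla_\theta(r_k-r_l)(\cdot;\theta_0).
\]
As in \citet{sm2026}, the class probabilities are positive and are free
components of $\theta$. For each $k$ there is thus a direction $h_k$, which
raises the log prior odds of class $k$, such that
\begin{equation}
h_k^\top\nabla_\theta r_l(y;\theta_0)=(1\{l=k\}-\pi_k)\,r_l^0(y).
\label{eq:prior}
\end{equation}

Let $\A(y)$ be the set of classes that maximize $r_k^0(y)$, and let $G(y)$ be
the difference between the two largest of these values. Define
\[
\Omega_k=\{y:\A(y)=\{k\}\},\qquad
\T=\{y:|\A(y)|\ge2\},\qquad \T_3=\{y:|\A(y)|\ge3\}.
\]
Throughout, the tie set $\T$ is nonempty and Lebesgue null, and
$\max_kr_k^0>0$ on $\T$. The plug-in rule $C_\theta(y)$ is the smallest
maximizer of $r_k(y;\theta)$. Its error rate under $\theta_0$ is $R(\theta)$,
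and $R^*=R(\theta_0)$. Hence
\[
R(\theta_0+h)-R^*=\int_\Y\ell_h(y)\,dy,\qquad
\ell_h(y)=\max_kr_k^0(y)-r^0_{C_{\theta_0+h}(y)}(y).
\]
With $S$ denoting $(p-1)$-dimensional surface measure and
$\mathcal F_{kl}=\{y:\A(y)=\{k,l\}\}$ the active faces, the matrix in
\eqref{eq:old} is
\[
H_R=\sum_{k<l}\int_{\mathcal F_{kl}}
\frac{b_{kl}b_{kl}^\top}{\|\nabla g_{kl}\|}\,dS.
\]

At a singular boundary, surface measure no longer describes where errors occur.
We use instead the limiting joint distribution of the gaps between the Bayes
class and its competitors. Let
$\mathbb U=[0,\infty]^{g-1}\setminus\{(\infty,\ldots,\infty)\}$. A closed
subset of $\mathbb U$ is compact exactly when $\min_lu_l$ is bounded on it.

\begin{definition}
Let $\kappa>0$, let $m\ge1$ be an integer, and put
$\rho(\eps)=\eps^\kappa\{\log(1/\eps)\}^{m-1}$. The model has a \emph{margin
law of index $(\kappa,m)$} if there are Radon measures $\nu_1,\ldots,\nu_g$ on
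$\Y\times\mathbb U$, not all zero, such that
\begin{equation}
\lim_{\eps\downarrow0}\frac1{\rho(\eps)}
\int_{\Omega_k}F\bigl(y,\{g_{kl}(y)/\eps\}_{l\ne k}\bigr)\,dy=\int F\,d\nu_k
\label{eq:law}
\end{equation}
for every $k$ and every continuous $F$ of compact support. The law is
\emph{tight} if
\begin{equation}
\lim_{L\to\infty}\ \limsup_{h\to0}\
\frac1{\|h\|\rho(\|h\|)}\int_{\Y\cap\{\|y\|>L\}}\ell_h(y)\,dy=0.
\label{eq:tail}
\end{equation}
\end{definition}

For index $(1,1)$, \eqref{eq:tail} is the tail condition of \citet{sm2026}.
Three facts follow directly from \eqref{eq:law}. First, comparison of
indicators with test functions gives, for every sufficiently large compact
$K\subseteq\Y$,
\begin{equation}
W_K(\eps):=\vol\{y\in K:G(y)\le\eps\}\asymp\rho(\eps).
\label{eq:W}
\end{equation}
The index is therefore unique. Second, at every $(s,u)$ in the support of
$\nu_k$, the set $\A_k(u)=\{k\}\cup\{l:u_l<\infty\}$ is contained in $\A(s)$.
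Third, replacing $\eps$ by $z\eps$ shows that, for $z>0$ and Borel $B$,
\begin{equation}
\nu_k(s\in B,\,u_l\le z)=z^\kappa\,\nu_k(s\in B,\,u_l\le1).
\label{eq:scale}
\end{equation}

\section{Excess-risk geometry without regularity or transversality}
\label{sec:risk}

We first show that a margin law determines the leading excess risk. We then
prove that margin laws exist.

\begin{proposition}
\label{prop:general}
If the model has a tight margin law of index $(\kappa,m)$, then \eqref{eq:new}
holds as $h\to0$, with
\begin{equation}
Q(h)=\kappa\sum_{k=1}^g\int\max_{l\ne k}
\bigl\{b_{lk}(s)^\top h-u_l\bigr\}_+\,\nu_k(ds,du).
\label{eq:Q}
\end{equation}
The function $Q$ is finite, nonnegative, convex, positively homogeneous of
degree $1+\kappa$, and not identically zero.
\end{proposition}

See Supplementary Section~\ref{s:general} for the proof. The zero--one loss is
not convex in $h$. Convexity appears in the limit because the integrated loss
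is asymptotically $\kappa$ times an integrated maximum of affine functions.

For positive densities, write
$d_{kl}(y;\theta)=\log\{r_k(y;\theta)/r_l(y;\theta)\}$ and
$d_{kl}=d_{kl}(\cdot;\theta_0)$.

\begin{theorem}
\label{thm:analytic}
Let $\Y$ be $\R^p$, or a set $\{y:e_i(y)\ge0\text{ for all }i\}$ defined by
finitely many nonzero polynomials. Suppose that the $r_k$ are positive on $\Y$
and that one of the following holds.
\begin{enumerate}
\item[(a)] The set $\Y$ is compact, and each $d_{kl}$, $k\ne l$, extends to a
real-analytic function, not identically zero, on a connected open neighbourhood
of $\Y$.
\item[(b)] Each $d_{kl}(\cdot;\theta)$, $k\ne l$, is a polynomial of degree at
most $D$ whose coefficients are $C^1$ in $\theta$ and not all zero at
$\theta_0$. In addition, $\max_kr_k^0(y)=O(\|y\|^{-N})$ as $\|y\|\to\infty$,
for every $N$.
\end{enumerate}
Then the model has a tight margin law, with $\kappa$ rational and $m\le p$.
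Consequently \eqref{eq:new} and \eqref{eq:Q} hold.
\end{theorem}

Supplementary Section~\ref{s:analytic} contains the proof. The theorem allows
tangent classes, cusps, self-intersecting faces, junctions of any order, and
ties on the edge of the support.

Analyticity is unnecessary when no two tied densities are tangent. Suppose that
$\T$ lies in the interior of $\Y$, that the $r_k^0$ are $C^1$ near $\T$, and
that
\begin{equation}
\nabla g_{kl}(s)\ne0\qquad\text{for all }s\in\T\text{ and distinct }k,l\in\A(s).
\label{eq:nontangent}
\end{equation}
At $S$-almost every $s\in\T$ these gradients are all parallel to one unit
vector $n(s)$, as the proof will show. For $k\in\A(s)$ put
\[
c_k=n(s)^\top\nabla r_k^0(s),\qquad x_k=h^\top\nabla_\theta r_k(s;\theta_0).
\]
The $c_k$ are distinct. Let $\hat x_{s,h}$ be the least concave majorant of the
points $(c_k,x_k)$ on the interval $[\min c_k,\max c_k]$.

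\begin{theorem}
\label{thm:smooth}
Under these conditions the model has a margin law of index $(1,1)$. If
\eqref{eq:tail} holds, then $R(\theta_0+h)-R^*=Q(h)+o(\|h\|^2)$ with
\begin{equation}
Q(h)=\frac12\int_\T\int_{\min c_k}^{\max c_k}\hat x_{s,h}'(c)^2\,dc\,dS(s).
\label{eq:lcm}
\end{equation}
Moreover, $Q$ is a quadratic form if and only if $S(\T_3)=0$, and in that case
$Q(h)=\frac12h^\top H_Rh$.
\end{theorem}

We prove this in Supplementary Section~\ref{s:smooth}. Regular faces and
transversal junctions imply both \eqref{eq:nontangent} and $S(\T_3)=0$. Under
the standing assumptions of Section~\ref{sec:model},
Theorem~\ref{thm:smooth} therefore contains Theorem~4.2 of \citet{sm2026}. It
uses one derivative fewer and needs no exhaustion or boundary-integrability
condition.

Both cases of the theorem occur in linear discriminant analysis. Four equally
likely $N_2(\mu_k,I)$ classes centred at the corners of a square meet
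non-transversally, but $\T_3$ is one point and \eqref{eq:old} holds. Now take
the classes $N(0,1)$, $N(-1,1)$ and $N(1,1)$ with $\pi_2=\pi_3=e^{1/2}\pi_1$.
The only tie is a triple tie at the origin. Every active face is empty, so
$H_R=0$, whereas $Q\not\equiv0$.

To pass to estimators, define
\[
a_n=n^{-(1+\kappa)/2}\bigl(\tfrac12\log n\bigr)^{m-1},\qquad
\K(V)=E\,Q(X),\quad X\sim N(0,V).
\]

\begin{corollary}
\label{cor:risk}
Suppose that the model has a tight margin law of index $(\kappa,m)$.
\begin{enumerate}
\item[(i)] If $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to
$X\sim N(0,V)$, then $a_n^{-1}\{R(\hat\theta_n)-R^*\}$ converges in
distribution to $Q(X)$. If also
$\sup_nE\|\sqrt n(\hat\theta_n-\theta_0)\|^{1+\kappa+\delta}<\infty$ for some
$\delta>0$, then
\[
E\,R(\hat\theta_n)-R^*=a_n\{\K(V)+o(1)\}.
\]
The constant $\K(V)$ is positive whenever $V\succ0$.
\item[(ii)] Let the training data be $n$ independent draws from a law
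$P_\theta$, where the Hellinger distance between $P_{\theta_0+h}$ and
$P_{\theta_0}$ is $O(\|h\|)$. There are a vector $v$ and a constant $c>0$ such
that, for all large $n$, every classifier has expected excess risk at least
$ca_n$ under one of $\theta_0$ and $\theta_0+v/\sqrt n$.
\end{enumerate}
\end{corollary}

The proof is in Supplementary Section~\ref{s:general}. By part (ii), a slow
rate belongs to the classification problem and is not a defect of the plug-in
method.

\section{Classification-weighted information at singular boundaries}
\label{sec:info}

Let $M=1$ indicate a missing label. Assume that $M\perp Z\mid Y$ and that
$\Pr(M=1\mid Y=y)=q(y;\theta,\xi)$. Complete classification has information
$A=I_Y+E\,I_{Z\mid Y}$, the sum of the information in the features and the
conditional information in the label. Under the usual likelihood regularity
conditions, Theorem~2.1 of \citet{sm2026} gives the efficient information under
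partial classification as
\begin{equation}
J=A-E(q\,I_{Z\mid Y})+B_{\theta\theta}-B_{\theta\xi}B_{\xi\xi}^{-1}B_{\xi\theta},
\qquad B_{ab}=E\,\frac{\nabla_aq\,\nabla_bq^\top}{q(1-q)}.
\label{eq:J}
\end{equation}
This identity does not involve the geometry of the boundary.

Suppose that $A,J\succ0$ and that the two estimators satisfy
Corollary~\ref{cor:risk}(i) with $V=A^{-1}$ and $V=J^{-1}$. Put
\[
\ARE=\bigl\{\K(A^{-1})/\K(J^{-1})\bigr\}^{2/(1+\kappa)}.
\]
A partially classified sample of size $n$ then has asymptotically the same
excess risk as a completely classified sample of size $n\ARE$. Missingness is
favourable at leading order exactly when $\ARE>1$.

Choose generalized eigenvectors with $Jv_j=\lambda_jAv_j$ and
$v_i^\top Av_j=1\{i=j\}$. For distinct $k,l\in\A(s)$ we have $b_{kl}(s)\ne0$ by
\eqref{eq:prior}, and we define
\[
w_j^{kl}(s)=\{b_{kl}(s)^\top v_j\}^2,\qquad
\ARE_{kl}(s)=\frac{\sum_jw_j^{kl}(s)}{\sum_jw_j^{kl}(s)/\lambda_j}.
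\]
Call $(s,k,l)$ \emph{dominant} if $k$ and $l$ are distinct members of $\A_i(u)$
for some $i$ and some $(s,u)$ in the support of $\nu_i$. Call the margin law
\emph{pairwise} if, under each $\nu_i$, almost every $u$ has only one finite
coordinate. This is automatic for two classes.

\begin{theorem}
\label{thm:compare}
Suppose that the model has a tight margin law.
\begin{enumerate}
\item[(i)] With the infimum and supremum taken over dominant triples,
\[
\inf\ARE_{kl}(s)\le\ARE\le\sup\ARE_{kl}(s).
\]
\item[(ii)] Suppose that the law is pairwise. Put
$\mu_{kl}(B)=\nu_k(s\in B,u_l\le1)+\nu_l(s\in B,u_k\le1)$, and let $N$ be
standard normal. Then
\begin{equation}
\K(V)=\frac{\kappa\,E(N_+^{1+\kappa})}{1+\kappa}
\sum_{k<l}\int(b_{kl}^\top Vb_{kl})^{(1+\kappa)/2}\,d\mu_{kl}.
\label{eq:pair}
\end{equation}
Hence $\ARE>1$ if and only if
\begin{equation}
\sum_{k<l}\int\Bigl[\Bigl(\sum_jw_j^{kl}\Bigr)^{(1+\kappa)/2}
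-\Bigl(\sum_j\frac{w_j^{kl}}{\lambda_j}\Bigr)^{(1+\kappa)/2}\Bigr]d\mu_{kl}>0.
\label{eq:criterion}
\end{equation}
\end{enumerate}
\end{theorem}

Supplementary Section~\ref{s:compare} gives the proof. By part (i),
$J\preceq A$ implies $\ARE\le1$. Thus missingness completely at random is never
favourable, however singular the boundary.

In the regular case $d\mu_{kl}=2\,dS/\|\nabla g_{kl}\|$ on $\mathcal F_{kl}$,
and \eqref{eq:criterion} reduces to the spectral criterion in Theorem~5.1 of
\citet{sm2026}. For a simple threshold at the endpoint of $[0,\infty)$, only one
side contributes, and \eqref{eq:pair} recovers the constant in Proposition~2 of
\citet{zhou2026}.

\section{Quadratic discriminant analysis}
\label{sec:qda}

\subsection{The possible rates}

Let $Y\mid Z=k\sim N_p(\mu_k,\Sigma_k)$, with no two of the $r_k^0$ identical.
Theorem~\ref{thm:analytic}(b) applies whenever $\T$ is nonempty, and in
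particular whenever the Bayes rule is not constant.

\begin{theorem}
\label{thm:gauss}
Fix $g\ge2$ and $p\ge1$. The indices of these Gaussian models are exactly the
following.
\[
\begin{array}{llll}
&(\kappa,m)&\text{order of }a_n&\text{range}\\[3pt]
\text{(i)}&(1-2^{-j},1)&n^{-1+2^{-j-1}}&1\le j\le\min(p,g-1)\\
\text{(ii)}&(1,2)&n^{-1}\log n&p\ge2\\
\text{(iii)}&(1,1)&n^{-1}&\\
\text{(iv)}&(j/2,1)&n^{-(j+2)/4}&3\le j\le p
\end{array}
\]
Case (iv) occurs only when the Bayes rule is almost everywhere constant.
\end{theorem}

The proof occupies Supplementary Section~\ref{s:gauss}. An exponent $\kappa<1$
requires a log-odds function that is a perfect square, say $d_{12}=y_1^2$.
Class~2 then touches class~1 along a hyperplane. Further classes can hide most
of the nearby region of small margin, each by confining it to the inside of one
more parabola. The main work is to show that every other way of hiding it
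reduces its volume to $O\{\eps\log(1/\eps)\}$.

For $g=3$ and $p=2$, the setting studied numerically by \citet{sm2026}, there
are exactly four orders: $n^{-3/4}$, $n^{-7/8}$, $n^{-1}\log n$ and $n^{-1}$.

\subsection{A junction at which the trace criterion fails}

Consider the unrestricted three-class model in the plane. Let $\Lambda>1$, let
$c$ be a normalizing constant, and take
\begin{equation}
r_k^0(y)=c\exp\{-\Lambda\|y\|^2-d_{1k}(y)\},\qquad
d_{11}=0,\quad d_{12}=y_1^2,\quad d_{13}=y_1-y_2^2.
\label{eq:example}
\end{equation}
The only nonempty active face is the parabola $y_1=y_2^2$ without its vertex.
This face is regular, and $H_R$ is finite and nonzero. The vertex is a triple
tie, and it is the only point where transversality fails.

\begin{proposition}
\label{prop:example}
Model \eqref{eq:example} has index $(3/4,1)$. With
$a=\nabla_\theta d_{21}(0;\theta_0)$,
\[
Q(h)=\frac{4c}7\,(a^\top h)_+^{7/4},\qquad
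\ARE=\frac{a^\top A^{-1}a}{a^\top J^{-1}a}.
\]
For every sufficiently large $\Lambda$ there is a sequence of mechanisms, each
with missing-label proportion $0.9$, along which
\[
\frac{\tr(H_RA^{-1})}{\tr(H_RJ^{-1})}\to\infty
\qquad\text{while}\qquad\ARE<\frac13.
\]
\end{proposition}

The calculation is in Supplementary Section~\ref{s:example}. Here the trace
criterion reports an arbitrarily large gain, although the partially classified
experiment needs more than three times as many observations. The comparison is
decided at one point, by a class whose Bayes region is empty.

\section{Discussion}
\label{sec:disc}

The principle of \citet{sm2026}, that information counts only in directions
that move the decision boundary, survives at singular boundaries. The weights
change, however. They can concentrate on a set of surface measure zero, and
variances enter through the power $(1+\kappa)/2$.

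The results have several limits. The expansions hold at a fixed $\theta_0$ in
fixed dimension. They do not describe the transition between rates as the true
parameter approaches one of the special values where the geometry is singular.
The moment bound on the estimator is assumed, as it is in the regular theory.
Identical weighted densities are excluded from Theorem~\ref{thm:analytic}, and
tangencies between smooth non-analytic densities are not covered. In general the
measures $\nu_k$ come from a resolution of singularities and need not have a
simple form. Finally, the mechanisms in Proposition~\ref{prop:example} are
constructed for the purpose. We do not claim that entropy-based missingness
produces the same reversal.

\section{Conclusion}
\label{sec:concl}

For analytic classification models, the plug-in excess risk has an exact convex
leading term whatever the geometry of the Bayes boundary. The quadratic
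expansion is one case of this result. Gaussian discrimination admits a finite,
explicit list of rates for each $g$ and $p$, and at each of them complete and
partial classification are ranked by the functional $\K$.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of the general excess-risk expansion}
\label{s:general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
For $y\in\Omega_k$ and $x\in\R^g$ define
\[
\psi(y;x)=\max_l\{r_l^0(y)+x_l\}-r_k^0(y)-x_k
=\max_{l\ne k}\{x_l-x_k-g_{kl}(y)\}_+.
\]
Let $\delta_h(y)$ be the vector with entries $r_l(y;\theta_0+h)-r_l^0(y)$. Fix
a continuous $\chi:\Y\to[0,1]$ of compact support, and put
\[
\Phi_\chi(v)=\sum_k\int\chi(s)\max_{l\ne k}\{b_{lk}(s)^\top v-u_l\}_+\,d\nu_k.
\]

Let $\eps\downarrow0$ and $h=\eps v_\eps$ with $v_\eps\to v$. Then
$(\delta_{h,l}-\delta_{h,k})/\eps\to b_{lk}^\top v$ uniformly on the support of
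$\chi$. Fix $t,\eta>0$. On $\Omega_k$, the function
$\eps^{-1}\chi\psi(\cdot;t\delta_h)$ eventually lies between the values at
$u_l=g_{kl}(y)/\eps$ of the two functions
\[
\chi(y)\max_{l\ne k}\{t\,b_{lk}(y)^\top v\pm\eta-u_l\}_+.
\]
Both are continuous with compact support in $\Y\times\mathbb U$. Applying
\eqref{eq:law} and letting $\eta\downarrow0$ gives
\begin{equation}
\frac1{\eps\rho(\eps)}\int\chi\,\psi(\cdot;t\delta_h)\,dy
\longrightarrow\Phi_\chi(tv)=t^{1+\kappa}\Phi_\chi(v).
\label{eq:psi}
\end{equation}
For the last equality, apply the convergence with $t=1$ to both factorizations
of $h=\eps(t'v)=(t'\eps)v$, and use $\rho(t'\eps)/\rho(\eps)\to t'^\kappa$.

We recover the loss by a monotone density argument \citep{bingham1987}. Let
$y\in\Omega_k$ and $j=C_{\theta_0+h}(y)$. Then
\[
\psi(y;\delta_h)=\delta_{h,j}-\delta_{h,k}-\ell_h,\qquad
\psi(y;t\delta_h)\ge t(\delta_{h,j}-\delta_{h,k})-\ell_h.
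\]
Therefore
\[
(t-1)\ell_h\le\psi(\cdot;t\delta_h)-t\psi(\cdot;\delta_h).
\]
Integrate against $\chi$ and use \eqref{eq:psi}. The number
$(t^{1+\kappa}-t)\Phi_\chi(v)/(t-1)$ bounds the upper limit of
$\{\eps\rho(\eps)\}^{-1}\int\chi\ell_h$ from above when $t>1$. It bounds the
lower limit from below when $t<1$. Letting $t\to1$ yields
\[
\frac1{\eps\rho(\eps)}\int\chi\,\ell_h\,dy\longrightarrow\kappa\Phi_\chi(v).
\]

Now let $\|v_\eps\|=1$, and choose $\chi_L\uparrow1$ with $\chi_L=1$ on
$\{\|y\|\le L\}$. All limit points of
$\{R(\theta_0+h)-R^*\}/\{\eps\rho(\eps)\}$ lie between $\kappa\Phi_{\chi_L}(v)$
and $\kappa\Phi_{\chi_L}(v)+\tau_L$, where $\tau_L$ is the upper limit in
\eqref{eq:tail}. Since $\tau_L\to0$, monotone convergence shows that $Q(v)$ is
finite and equals the limit. Convexity is clear from \eqref{eq:Q}, so $Q$ is
continuous, and homogeneity follows from \eqref{eq:psi}. Compactness of the
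unit sphere gives \eqref{eq:new}.

Finally, choose $k\ne l$ with $\nu_k(u_l<\infty)>0$. Almost everywhere on that
set $k,l\in\A(s)$, and \eqref{eq:prior} gives
$b_{lk}(s)^\top h_l=r_l^0(s)>0$. Thus $Q(th_l)>0$ for large $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Put $\eps=n^{-1/2}$, so that $a_n=\eps\rho(\eps)$.

(i) Let $Q_n(x)=a_n^{-1}\{R(\theta_0+\eps x)-R^*\}$. By \eqref{eq:new}, there
is $\eps_0>0$ such that, for large $n$ and $0<\eps\|x\|\le\eps_0$,
\[
0\le Q_n(x)\le C\|x\|^{1+\kappa}\{1+\log_+(1/\|x\|)\}^{m-1}.
\]
For $\eps\|x\|>\eps_0$ the same bound holds, because the excess risk is at most
$1\le(\eps\|x\|/\eps_0)^{1+\kappa}$. This bound and \eqref{eq:new} show that
$Q_n(x_n)\to Q(x)$ whenever $x_n\to x$. The extended continuous mapping theorem
gives the limit in distribution. The bound also gives
$Q_n(x)\le C'(1+\|x\|^{1+\kappa})$, so the moment condition implies uniform
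integrability. If $V\succ0$, then $\K(V)>0$ because $Q$ is continuous,
nonnegative and nonzero.

(ii) Choose $v$ and $\chi$ with $\Phi_\chi(v)>0$, and write
$\delta=\delta_{\eps v}$. If a rule assigns $y$ to class $j$, the sum of its
pointwise excess losses under the two parameters is
\[
\max_lr_l^0+\max_l(r_l^0+\delta_l)-2(r_j^0+\delta_j/2)
\ge\psi(y;\delta)-2\psi(y;\delta/2).
\]
The left side is nonnegative. Integrating against $\chi$ and using
\eqref{eq:psi}, the two excess risks of any rule sum to at least
$a_n\{(1-2^{-\kappa})\Phi_\chi(v)+o(1)\}$, uniformly in the rule. The two
expected excess risks therefore sum to at least this quantity times
$\int\min(dP_{\theta_0}^n,dP_{\theta_0+\eps v}^n)$. By Le Cam's inequality
\citep[Section~2.4]{tsybakov2009}, this integral is at least half the squared
Hellinger affinity. It is thus at least $\frac12(1-C/n)^{2n}$, which is bounded
away from zero.
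\end{proof}

\section{Proof of the expansion for analytic models}
\label{s:analytic}

We use two published results. A \emph{unit} is a nowhere vanishing analytic
function, and $t^a=\prod_jt_j^{a_j}$.

The first is resolution of singularities \citep{hironaka1964}, in the form
given by \citet{atiyah1970} and \citet[Chapter~2]{watanabe2009}. Let $f$ be real
analytic and not identically zero near a point of $\R^p$. That point has a
neighbourhood $U$ and a proper analytic map $\varphi$ from an analytic manifold
to $U$, which is an isomorphism over $U\setminus f^{-1}(0)$, with the following
property. Every point of the manifold is the origin of a chart in which
$f\circ\varphi$ and $\det D\varphi$ are monomials times units. Each analytic
factor of $f\circ\varphi$ then has this form near the origin as well.

The second is Lemma~4.7 of \citet{bierstone1988}. If $t^a$ times a unit and
$t^{a'}$ times a unit differ by a monomial times a unit near the origin, then
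$a\le a'$ or $a'\le a$ coordinatewise.

We also need a standard asymptotic formula, a version of which is in
\citet[Chapter~4]{watanabe2009}. We include its proof.

\begin{lemma}
\label{lem:monomial}
Let $a\ne0$ and $b$ be vectors of nonnegative integers. Let
$\kappa=\min_{a_j>0}(b_j+1)/a_j$, let $I$ be the set of minimizers, and let
$m=|I|$. Write $t=(t_I,t')$. If $F(t,z)$ is bounded and continuous on
$[0,1]^p\times(0,\infty)$ and vanishes for large $z$, then
\[
\lim_{\eps\downarrow0}\frac1{\rho(\eps)}\int_{[0,1]^p}F(t,t^a/\eps)\,t^b\,dt
=\frac{\iint F((0,t'),z)\,z^{\kappa-1}\prod_{j\notin I}t_j^{b_j-\kappa a_j}\,dz\,dt'}
{(m-1)!\prod_{j\in I}a_j}.
\]
In particular, $\int_{[0,1]^p}1\{t^a\le\eps\}t^b\,dt\asymp\rho(\eps)$.
\end{lemma}

\begin{proof}
For $j\in I$ put $t_j=\exp(-\sigma\omega_j/a_j)$, where $\sigma>0$ and $\omega$
lies in the unit simplex. With $d\omega$ the uniform probability measure,
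\[
\prod_{j\in I}t_j^{b_j}\,dt_j
=\frac{e^{-\kappa\sigma}\sigma^{m-1}}{(m-1)!\prod_{j\in I}a_j}\,d\sigma\,d\omega.
\]
Replace $\sigma$ by $z=\eps^{-1}e^{-\sigma}\prod_{j\notin I}t_j^{a_j}$. Then
$e^{-\kappa\sigma}d\sigma$ becomes
$\eps^\kappa z^{\kappa-1}\prod_{j\notin I}t_j^{-\kappa a_j}dz$. On the domain
of integration, $0<\sigma\le\log(1/\eps)+|\log z|$. For almost every fixed
$(z,t',\omega)$, we have $\sigma/\log(1/\eps)\to1$ and $t_I\to0$. Since
$b_j-\kappa a_j>-1$ for $j\notin I$, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
\emph{Decomposition into cells.}
Let $K\subseteq\Y$ be compact. Near each point of $K$, resolve the product of
all $d_{kl}$, $k<l$, and all $e_i$. By compactness and properness, finitely
many charts suffice. Take partitions of unity, divide each chart into orthants,
and discard the orthants on which some $e_i$ is negative. After reflection and
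rescaling we obtain finitely many maps $\varphi:[0,1]^p\to\Y$, which we call
cells. Each is injective on $(0,1)^p$, maps $(0,1)^p$ into a single $\Omega_k$,
and has $|\det D\varphi|\asymp t^b$. For bounded measurable $f$ supported in
$K$,
\begin{equation}
\int_\Y f\,dy=\sum_\varphi\int_{[0,1]^p}f(\varphi(t))\,\chi_\varphi(t)\,t^b\,dt,
\label{eq:cells}
\end{equation}
where the $\chi_\varphi$ are continuous and nonnegative.

Fix a cell and its class $k$. Because $d_{kl}-d_{kl'}=d_{l'l}$, the exponents
of the functions $d_{kl}\circ\varphi$, $l\ne k$, are totally ordered. Let $a$
be the largest. The ratio $g_{kl}/d_{kl}$ is the logarithmic mean of $r_k^0$
and $r_l^0$, so it is positive and continuous. Hence on $(0,1)^p$,
\[
g_{kl}(\varphi(t))=t^a/\omega_l(t),\qquad G(\varphi(t))\asymp t^a.
\]
Here the $\omega_l$ are continuous and nonnegative on $[0,1]^p$, and one of
them is strictly positive.

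If $a=0$, the cell contributes nothing to \eqref{eq:law} for small $\eps$.
Otherwise let $\rho_\varphi$ be the rate that Lemma~\ref{lem:monomial} attaches
to $(a,b)$. Its exponent is rational and its multiplicity is at most $p$. For a
test function $F$, the function
\[
(t,z)\longmapsto\chi_\varphi(t)\,F\bigl(\varphi(t),\{z/\omega_l(t)\}_{l\ne k}\bigr)
\]
satisfies the hypotheses of that lemma. The contribution of the cell to the
integral in \eqref{eq:law}, divided by $\rho_\varphi(\eps)$, therefore
converges. The lemma also gives
\begin{equation}
W_K\lesssim\sum_\varphi\rho_\varphi,\qquad
W_{\varphi([0,1]^p)}\gtrsim\rho_\varphi.
\label{eq:cellvol}
\end{equation}

\emph{Reduction to a volume bound.}
Suppose that a rate $\rho$, with $\kappa$ rational and $m\le p$, satisfies
\begin{equation}
W_K\lesssim\rho\ \text{ for every compact }K,\qquad
W_K\gtrsim\rho\ \text{ for some compact }K.
\label{eq:global}
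\end{equation}
By \eqref{eq:cellvol}, each cell with $a\ne0$ then has $\rho_\varphi=\rho$ or
$\rho_\varphi=o(\rho)$. So the limit in \eqref{eq:law} exists for every $F$. It
is a positive linear functional, and hence is given by a Radon measure $\nu_k$.
The lower bound in \eqref{eq:global} shows that the $\nu_k$ are not all zero.

In case (a), decompose $K=\Y$. Some cell has $a\ne0$, since $\T$ is nonempty
and $\Y$ is the closure of an open set. The asymptotically largest
$\rho_\varphi$ satisfies \eqref{eq:global}, and tightness is trivial.

\emph{Case (b): cells at infinity.}
Let $\tilde G$ be the difference between the two largest values of
$\log r_k^0$. On compact sets, $\tilde G\asymp G$. For $\|y\|\ge1$ put
$x=y/\|y\|^2$. The functions $\|x\|^{2D}d_{kl}(y)$ and
$\|x\|^{2\deg e_i}e_i(y)$ are polynomials in $x$. Repeat the decomposition
\eqref{eq:cells} on the closed unit ball, using these polynomials together with
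$\|x\|^2$ and $1-\|x\|^2$. This gives finitely many exterior cells, on each of
which
\[
\|x\|^{2D}\tilde G(y)\asymp t^a,\qquad\|x\|^2\asymp t^{a'},\qquad dx\asymp t^b\,dt.
\]
Since $dx=\|y\|^{-2p}dy$, for every positive integer $N$ we have
\begin{equation}
\begin{split}
E_N(\eps)&:=\int_{\Y\cap\{\|y\|\ge1\}}
1\{\tilde G(y)\le\eps\|y\|^{2D}\}\,\|y\|^{-2N-2p}\,dy\\
&\lesssim\sum_{\text{exterior cells}}\int_{[0,1]^p}1\{t^a\le C\eps\}\,t^{b+Na'}\,dt.
\end{split}
\label{eq:EN}
\end{equation}

If an exterior cell has coordinates with $a_j>0=a_j'$, define its reduced rate
by applying Lemma~\ref{lem:monomial} to those coordinates alone. The
restriction $t_j\ge1/2$ for all $j$ with $a_j'>0$ keeps $y$ in a compact set
$K$. Thus $W_K$ is at least a multiple of the reduced rate.

Let $\rho$ be the largest among the reduced rates and the rates of the cells of
$\Y\cap\{\|y\|\le1\}$. At least one such rate exists. Otherwise $\tilde G$
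would be bounded away from zero almost everywhere on each compact set, which is
impossible because $\T\ne\emptyset$. Choose $N$ so large that
$(b_j+Na_j'+1)/a_j>\kappa$ whenever $a_j,a_j'>0$. Then \eqref{eq:EN} and
Lemma~\ref{lem:monomial} give $E_N\lesssim\rho$, and \eqref{eq:global} follows.

\emph{Case (b): tightness.}
For $\|y\|\ge1$ and small $h$, each log-odds function changes by at most
$C\|h\|\|y\|^{2D}$. If the decision at such a point changes from $k$ to $l$,
then
\[
\tilde G(y)\le d_{kl}(y)\le C\|h\|\|y\|^{2D},\qquad
\ell_h(y)=r_k^0(y)\{1-e^{-d_{kl}(y)}\}\le r_k^0(y)d_{kl}(y).
\]
Consequently, for $L\ge1$,
\[
\int_{\Y\cap\{\|y\|>L\}}\ell_h\,dy\le C\|h\|\,E_N(C\|h\|)
\sup_{\|y\|>L}\Bigl\{\|y\|^{2D+2N+2p}\max_kr_k^0(y)\Bigr\}.
\]
The supremum tends to zero as $L\to\infty$, which proves \eqref{eq:tail}.
\end{proof}

\section{Proof of the criterion for a quadratic expansion}
\label{s:smooth}

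\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{The margin law.}
The integrand in \eqref{eq:law} vanishes unless $G(y)\le C\eps$. By a partition
of unity, we may assume that $F$ is supported, in $y$, inside a small box $U$
around a point $y_0\in\T$. By \eqref{eq:nontangent}, we can choose $U$ and one
of its edge directions $e$ so that $|\partial_eg_{ll'}|$ is bounded away from
zero on $U$ for all distinct $l,l'\in\A(y_0)$. We can also arrange that the
other classes stay uniformly below the maximum on $U$.

On each segment of $U$ parallel to $e$, these contrasts are strictly monotone.
The segment therefore contains finitely many tie points, and the integrand is
supported on a set of length $O(\eps)$, uniformly over segments. For a fixed
segment, that set lies within $O(\eps)$ of the tie points when $\eps$ is small.

Near a tie point $s$ put $y=s+\eps ze$. If $k\notin\A(s)$, then
$y\notin\Omega_k$. If $k\in\A(s)$, then $g_{kl}(y)/\eps\to u_l(z)$, where
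$u_l(z)=z\,\partial_eg_{kl}(s)$ for $l\in\A(s)$ and $u_l(z)=\infty$ otherwise.
Hence $\eps^{-1}$ times the integral over the segment converges to
$\sum_sI_e(s)$, where
\[
I_e(s)=1\{k\in\A(s)\}\int_{\{z:\,\min_lu_l(z)>0\}}F(s,u(z))\,dz.
\]
Dominated convergence allows us to integrate this limit over segments.

The set $\T\cap U$ lies in finitely many $C^1$ graphs $\{g_{ll'}=0\}$ over
$e^\perp$. Two such graphs are tangent at almost every common point, because
the gradient of a $C^1$ function vanishes almost everywhere on its zero set.
This gives the common normal $n=n(s)$. At such a point
$I_e=I_n/|n^\top e|$, and Lebesgue measure on $e^\perp$ corresponds to
$|n^\top e|\,dS$. Thus \eqref{eq:law} holds with $\rho(\eps)=\eps$ and
\[
\int F\,d\nu_k=\int_\T I_{n(s)}(s)\,dS(s).
\]
The Bayes class changes at $y_0$ along the direction $e$. Every nearby parallel
segment therefore meets $\T$, so $S(\T)>0$ and the $\nu_k$ are not all zero.

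\emph{The formula for $Q$.}
Let $k(z)$ maximize $c_kz$ over $\A(s)$. Proposition~\ref{prop:general} gives
\begin{equation}
Q(h)=\int_\T\int_\R\Bigl\{\max_{l\in\A(s)}(c_lz+x_l)-c_{k(z)}z-x_{k(z)}\Bigr\}\,dz\,dS(s).
\label{eq:envelope}
\end{equation}
Write $\hat x=\hat x_{s,h}$ and $c_-=\min c_k$. Since $\hat x'$ is
nonincreasing,
\[
\max_l(c_lz+x_l)=\max_c\{cz+\hat x(c)\}
=c_-z+\hat x(c_-)+\int\{z+\hat x'(c)\}_+\,dc.
\]
The integrand in \eqref{eq:envelope} is therefore $\int(z+\hat x')_+\,dc$ for
$z<0$ and $\int(-z-\hat x')_+\,dc$ for $z>0$. Its integral over $z$ is
$\frac12\int\hat x'^2\,dc$, which proves \eqref{eq:lcm}.

On $\mathcal F_{kl}$ the majorant is linear, and
$\int\hat x'^2\,dc=(b_{kl}^\top h)^2/\|\nabla g_{kl}\|$. Thus $S(\T_3)=0$
implies $Q(h)=\frac12h^\top H_Rh$.

\emph{Necessity.}
Suppose that $S(\T_3)>0$. Then three fixed classes $i,j,k$ belong to $\A(s)$ on
a set of positive surface measure. Consider the third difference
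\[
\mathcal D=\sum_{\sigma\in\{0,1\}^3}(-1)^{3-\sigma_1-\sigma_2-\sigma_3}\,
Q(\sigma_1h_i+\sigma_2h_j+\sigma_3h_k),
\]
which would vanish if $Q$ were a quadratic form.

Put $r=\max_lr_l^0(s)>0$. By \eqref{eq:prior}, a step $h_i$ adds $r$ to $x_i$,
up to a shift common to all tied classes. That shift cancels in
\eqref{eq:envelope}. The term $c_{k(z)}z+x_{k(z)}$ is affine in $h$ and has
zero third difference. Put $v_l=c_lz$ for $l\in\A(s)$ and $v_l=-\infty$
otherwise. The identity
\[
\max_lv_l=\int_\R\Bigl[1\{t\ge0\}-\prod_l1\{v_l\le t\}\Bigr]dt
\]
shows that the third difference of the maximum equals
\[
\bigl\{r+\min(v_i,v_j,v_k)-\max_lv_l\bigr\}_+.
\]
This is nonnegative, and it is positive for small $|z|$ when
$i,j,k\in\A(s)$. Hence $\mathcal D>0$.
\end{proof}

\section{Proof of the comparison of experiments}
\label{s:compare}

We use the Sudakov--Fernique inequality \citep[Theorem~2.2.3]{adler2007}. If
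two Gaussian vectors $U$ and $U'$ have the same mean, and
$\operatorname{Var}(U_k-U_l)\le\operatorname{Var}(U_k'-U_l')$ for all $k,l$,
then $E\max_kU_k\le E\max_kU_k'$.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We have $A^{-1}=\sum_jv_jv_j^\top$ and $J^{-1}=\sum_jv_jv_j^\top/\lambda_j$, so
\begin{equation}
b_{kl}^\top A^{-1}b_{kl}=\sum_jw_j^{kl},\qquad
b_{kl}^\top J^{-1}b_{kl}=\sum_jw_j^{kl}/\lambda_j.
\label{eq:variances}
\end{equation}

(i) With $u_i=0$ and $X\sim N(0,V)$, Tonelli's theorem gives
\[
\K(V)=\kappa\sum_i\int E\max_{l\in\A_i(u)}\{b_{li}(s)^\top X-u_l\}\,d\nu_i.
\]
The means of these Gaussian variables do not depend on $V$, and their
increments have variances $b_{kl}^\top Vb_{kl}$. If $\ARE_{kl}(s)\ge c$ on all
dominant triples, the Sudakov--Fernique inequality yields
\[
\K(A^{-1})\ge\K(cJ^{-1})=c^{(1+\kappa)/2}\K(J^{-1}).
\]
This is the lower bound. The upper bound follows in the same way.

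(ii) On $\{u_l<\infty\}$, the integrand in \eqref{eq:Q} is almost everywhere
$(b_{lk}^\top h-u_l)_+$. By \eqref{eq:scale}, the pair $(s,u_l)$ has there the
measure $\nu_k(ds,u_l\le1)\,\kappa u_l^{\kappa-1}du_l$. Integration in $u_l$
gives
\begin{equation}
Q(h)=\frac\kappa{1+\kappa}\sum_{k\ne l}\int\{b_{lk}(s)^\top h\}_+^{1+\kappa}\,
\nu_k(ds,u_l\le1).
\label{eq:Qpair}
\end{equation}
Taking expectations proves \eqref{eq:pair}, and \eqref{eq:variances} then gives
\eqref{eq:criterion}.
\end{proof}

\section{Proof of the classification of Gaussian rates}
\label{s:gauss}

In this section a \emph{quadratic} is a nonzero real polynomial of degree at
most two. It is a \emph{square} if it equals $\pm\alpha^2$ for a nonconstant
affine function $\alpha$.

\begin{lemma}
\label{lem:sublevel}
If a quadratic $P$ is not a square, then for every bounded set $B$,
\[
\vol\{y\in B:|P(y)|\le\eps\}=O\{\eps\log(1/\eps)\}.
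\]
\end{lemma}

\begin{proof}
If $P$ and $\nabla P$ have no common zero, the volume is $O(\eps)$ by
compactness. Otherwise $P$ is a quadratic form centred at a common zero, and it
has rank at least two. In suitable affine coordinates it equals
$\pm(y_1^2+y_2^2)$ or $y_1y_2$, plus a function of the remaining variables. Fix
those variables. In the first case the section has area at most $2\pi\eps$. In
the second it has area at most $\int_{-C}^C\min(2C,2\eps/|y_1|)\,dy_1$.
\end{proof}

The next lemma handles squares and is the main step.

\begin{lemma}
\label{lem:slab}
Let $P_1,\ldots,P_N$ be quadratics on $\R^p$, where $N\ge0$, and let
$\Omega=\{P_1>0,\ldots,P_N>0\}$. For a ball $B$ centred at the origin put
\[
v_B(\delta)=\vol\{y\in\Omega\cap B:|y_1|\le\delta\}.
\]
As $\delta\downarrow0$, one of the following holds:
\begin{enumerate}
\item[(a)] $v_B(\delta)=O\{\delta^2\log(1/\delta)\}$ for every $B$;
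\item[(b)] for some $1\le j\le\min(p,N+1)$, we have
$v_B(\delta)\asymp\delta^{2-2^{1-j}}$ for every sufficiently large $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a family of sets \emph{negligible} if its volume is
$O\{\delta^2\log(1/\delta)\}$. Constants may depend on $B$ and on the
quadratics, but not on $\delta$.

\medskip\noindent\emph{Step 1: flags.}
A flag of length $j$ is an affine coordinate system $(y_1,\ldots,y_j,z)$, with
$z\in\R^{p-j}$, whose first coordinate is the given $y_1$. Assign weight
$w_i=2^{1-i}$ to $y_i$ and weight zero to $z$. Let $P^\circ$ be the sum of the
terms of $P$ of lowest weight. For a constant $C$ define
\[
\mathcal R_j=\bigl\{0<|y_1|\le\delta,\quad
|y_{i-1}|\le|y_i|\le C|y_{i-1}|^{1/2}\ (2\le i\le j),\quad\|z\|\le C\bigr\}.
\]
On this set $|y_i|\lesssim\delta^{w_i}$. Since $w_1+\cdots+w_j=2-w_j$, its
projection on $(y_1,\ldots,y_j)$ has volume $O(\delta^{2-w_j})$, and so does
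$\mathcal R_j$ itself.

Call the flag \emph{terminal} if $P_1^\circ,\ldots,P_N^\circ$ are all positive
at some point. They are then bounded away from zero on a small box. Apply the
dilation $y_i\mapsto\eta^{w_i}y_i$ to that box. After division by the
appropriate power of $\eta$, each dilated quadratic converges uniformly to its
lowest-weight part as $\eta\downarrow0$. The dilated box thus lies in $\Omega$
for small $\eta$. Taking $\eta$ proportional to $\delta$, a terminal flag of
length $j$ gives
\begin{equation}
v_B(\delta)\gtrsim\delta^{2-w_j}\qquad\text{for all sufficiently large }B.
\label{eq:terminal}
\end{equation}

If the flag is not terminal, then at each point of $\Omega$ some $P$ in the
list satisfies $P>0\ge P^\circ$. Hence $\Omega\cap\mathcal R_j$ is covered by
the sets
\[
E_P=\{y\in\mathcal R_j:|P^\circ|\le|P-P^\circ|\}.
\]
We show that $E_P$ is negligible unless $P^\circ$ is a square in the variables
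$z$ alone.

\medskip\noindent\emph{Step 2: a class of negligible sets.}
Put $\zeta_1=1$ and $\zeta_i=y_i^2/|y_{i-1}|$ for $2\le i\le j$. On
$\mathcal R_j$ we have $|y_1|\le\zeta_i\le C^2$ for $i\ge2$. On each orthant the
change of variables is triangular, and
\begin{equation}
dy_1\cdots dy_j=2^{1-j}\,\frac{|y_1|}{|y_j|}\,dy_1\,d\zeta_2\cdots d\zeta_j.
\label{eq:jac}
\end{equation}
Let $1\le i\le j$. Let $\alpha$ be an affine function of $z$ and let $c\in\R$,
with $(\alpha,c)\ne(0,0)$ and with $c=0$ if $i=j$. We claim that the part of
$\mathcal R_j$ on which
\begin{equation}
\zeta_i\,|\alpha(z)+c\zeta_{i+1}|\le C'|y_j|
\label{eq:bad}
\end{equation}
is negligible.

It suffices to show that integrating $|y_j|^{-1}$ over this set, either in $z$
or in $\zeta_{i+1}$, gives $O(1/\zeta_i)$. Indeed, by \eqref{eq:jac} and
$\zeta_i\ge|y_1|$, the volume is then at most a constant times
$\int_0^\delta y_1\log(1/y_1)\,dy_1$.

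If $\alpha$ is nonconstant, the section in $z$ has volume $O(|y_j|/\zeta_i)$,
as required.

Suppose next that $\alpha$ is constant and $c\ne0$. With the other new
variables fixed, $|y_j|=K\zeta^\vartheta$, where $\zeta=\zeta_{i+1}$, $K>0$ and
$\vartheta=2^{i-j}\le1/2$. Condition \eqref{eq:bad} becomes
\[
|\zeta-\zeta_*|\le T\zeta^\vartheta,\qquad\zeta_*=-\alpha/c,\qquad
T=\frac{C'K}{|c|\zeta_i}.
\]
Replacing a negative $\zeta_*$ by zero enlarges this set, so assume
$\zeta_*\ge0$. The function $f(\zeta)=(\zeta-\zeta_*)\zeta^{-\vartheta}$ then
satisfies $f'(\zeta)\ge\frac12\zeta^{-\vartheta}$. Therefore
\[
\int_{\{|f|\le T\}}\frac{d\zeta}{K\zeta^\vartheta}\le\frac{4T}K=O(1/\zeta_i).
\]

Finally, if $\alpha$ is constant and $c=0$, then \eqref{eq:bad} says that
$\zeta_i\lesssim|y_j|$. For $i=1$ this is impossible when $\delta$ is small. For
$i\ge2$ it implies $\zeta_{i-1}\zeta_i\lesssim|y_j|$, which is the preceding
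case. The claim is proved.

\medskip\noindent\emph{Step 3: the possible lowest-weight parts.}
By uniqueness of binary expansions, the only distinct monomials in
$y_1,\ldots,y_j$ of degree at most two that share a weight are $y_i$ and
$y_{i+1}^2$. There are thus four cases. Set $y_0=0$, so that
$|y_{i-1}|\le y_i^2/\zeta_i$ for every $i$.

(1) $P^\circ=cy_1^2$. No monomial has greater weight, so $P=P^\circ$ and $E_P$
is empty.

(2) $P^\circ=y_i\alpha(z)+cy_{i+1}^2$, with $c=0$ if $i=j$. A monomial of
greater weight either contains some $y_{i'}$ with $i'<i$, or equals $y_iy_l$
with $l\ge i$. Hence $|P-P^\circ|\lesssim|y_i||y_j|+|y_{i-1}|$ on
$\mathcal R_j$. Dividing by $|y_i|$, we find on $E_P$ that
\[
|\alpha(z)\pm c\zeta_{i+1}|\lesssim|y_j|+|y_i|/\zeta_i\lesssim|y_j|/\zeta_i,
\]
where the sign is that of $y_i$. By Step~2, $E_P$ is negligible.

(3) $P^\circ=cy_iy_l$ with $i<l\le j$. A monomial of greater weight either
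contains some $y_{i'}$ with $i'<i$, or equals $y_iy_{l'}$ with $i\le l'<l$.
Hence $|P-P^\circ|\lesssim|y_i||y_{l-1}|+|y_{i-1}|$. On $E_P$ we therefore have
\[
|y_l|\lesssim|y_{l-1}|\qquad\text{or}\qquad|y_iy_l|\lesssim y_i^2/\zeta_i.
\]
The first alternative gives $\zeta_l\lesssim|y_l|\le|y_j|$. The second gives
$\zeta_i|y_{i+1}|\lesssim|y_i|$, and so
$\zeta_i\zeta_{i+1}\lesssim|y_{i+1}|\le|y_j|$. Both have the form
\eqref{eq:bad}, so $E_P$ is negligible.

(4) $P^\circ$ depends on $z$ only. On $E_P$ we have
$|P^\circ(z)|\lesssim|y_j|\lesssim\delta^{w_j}$. If $P^\circ$ is a constant,
$E_P$ is empty for small $\delta$. If it is nonconstant and not a square,
Lemma~\ref{lem:sublevel} bounds each section in $z$ by
$O\{\delta^{w_j}\log(1/\delta)\}$. By Step~1, $E_P$ is then negligible.

\medskip\noindent\emph{Step 4: extension of the flag.}
It remains to consider $P^\circ=\pm\alpha(z)^2$. Put $y_{j+1}=\alpha(z)$ and
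complete it to an affine coordinate system on $\R^{p-j}$. This defines a flag
of length $j+1$. On $E_P$ we have $|y_{j+1}|\lesssim|y_j|^{1/2}$. The part of
$E_P$ where $|y_{j+1}|<|y_j|$ has volume
$O(\delta^{w_j}\delta^{2-w_j})=O(\delta^2)$. The rest lies in
$\mathcal R_{j+1}$, with a larger constant $C$.

The quadratic $P$ vanishes on $\{y_1=\cdots=y_{j+1}=0\}$. It therefore has no
part of weight zero in this flag or in any extension, and it cannot cause a
second extension along the same branch.

Start from a flag of length one, and extend every nonterminal flag in this way
for each eligible $P$. The result is a finite tree, independent of $B$ and
$\delta$, whose flags have length at most $\min(p,N+1)$. Up to a negligible
set, $\Omega\cap B\cap\{|y_1|\le\delta\}$ is covered by the regions
$\mathcal R_j$ of the terminal flags. If there are none, (a) holds. Otherwise
let $j$ be the least length of a terminal flag. Then
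$v_B(\delta)\lesssim\delta^{2-w_j}$, and \eqref{eq:terminal} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Theorem~\ref{thm:analytic}(b), an index exists and $m\le p$. By
\eqref{eq:W}, for a large ball $B$,
\begin{equation}
\rho(\eps)\asymp\sum_{k\ne l}\vol\{y\in\Omega_k\cap B:d_{kl}(y)\le\eps\}.
\label{eq:sum}
\end{equation}
If $d_{kl}$ is not a square, its term is $O\{\eps\log(1/\eps)\}$ by
Lemma~\ref{lem:sublevel}. If $d_{kl}=-\alpha^2$, then $\Omega_k$ is empty. If
$d_{kl}=\alpha^2$, apply Lemma~\ref{lem:slab} with $y_1=\alpha$,
$\delta=\sqrt\eps$, and the $g-2$ quadratics $d_{kl'}$, $l'\ne k,l$. It follows
that either case (i) holds or $\rho(\eps)=O\{\eps\log(1/\eps)\}$.

Suppose that two of the open sets $\Omega_k$ are nonempty. Take a small
cylinder with one end in each. Every segment of the cylinder parallel to its
axis meets $\T$. Since $G$ is locally Lipschitz, $\rho(\eps)\gtrsim\eps$. Only
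cases (i), (ii) and (iii) remain.

Otherwise the Bayes rule is almost everywhere constant, say equal to $1$, and
every $d_{1l}$ is nonnegative. A nonnegative quadratic attains its minimum. If
that minimum is zero, the quadratic is a positive semidefinite form of some
rank $j\ge1$ about a minimizer. Its term in \eqref{eq:sum} then has order
$\eps^{j/2}$. So the index is $(j/2,1)$ for the least such rank. This falls
under (i) if $j=1$, under (iii) if $j=2$, and under (iv) otherwise.

It remains to realize every index. Given quadratics $d_{12},\ldots,d_{1g}$ and
$d_{11}=0$, the functions $c\exp(-\Lambda\|y\|^2-d_{1k})$ are weighted Gaussian
densities for large $\Lambda$ and suitable $c$. Surplus classes can be given
$d_{1k}=k+\|y\|^2$, and they then have no effect on \eqref{eq:sum}. The choices
\[
d_{12}=y_1y_2,\qquad d_{12}=y_1,\qquad d_{12}=y_1^2+\cdots+y_j^2
\]
give (ii), (iii) and (iv), respectively. For (i), use $j+1$ classes with
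\[
d_{12}=y_1^2,\qquad d_{1,i+2}=y_i-y_{i+1}^2\quad(1\le i<j).
\]
Among these classes, only the pair $\{1,2\}$ has a log-odds function that is a
square. Successive integration shows that
\[
\vol\{y\in B:|y_1|\le\sqrt\eps,\ y_i>y_{i+1}^2\text{ for }i<j\}
\asymp\eps^{1-2^{-j}}.
\]
All other terms in \eqref{eq:sum} are of smaller order.
\end{proof}

\section{Calculations for the non-transversal junction}
\label{s:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The set $\{y\in\Omega_1:d_{12}\le\eps\}=\{y_2^2<y_1\le\sqrt\eps\}$ has area
$\frac43\eps^{3/4}$ and shrinks to the origin. There $g_{12}/d_{12}\to c$. By
Lemma~\ref{lem:sublevel}, the sets where $|d_{13}|$ or $|d_{23}|$ is $O(\eps)$
have area $o(\eps^{3/4})$ in every ball. The margin law therefore has index
$(3/4,1)$ and is pairwise. We have $\nu_2=\nu_3=0$ and $\nu_1(u_3<\infty)=0$,
and $\nu_1(ds,u_2\le1)$ is a point mass of size $\frac43c^{-3/4}$ at the
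origin. Since $b_{21}(0)=ca$, the formulas for $Q$ and $\ARE$ follow from
\eqref{eq:Qpair} and \eqref{eq:pair}.

Let $\gamma=0.9$. Choose a bounded vector function $\beta$, of the same
dimension as $\theta$, with $E\beta(Y)=0$ and $E\beta(Y)\beta(Y)^\top=I$. For
each fixed $t$ consider the mechanism
\[
\operatorname{logit}q(y;\theta,\xi)=\xi+t(\theta-\theta_0)^\top H_R\,\beta(y),
\]
with true value $\xi=\operatorname{logit}\gamma$. By \eqref{eq:J},
\[
J=I_Y+(1-\gamma)E\,I_{Z\mid Y}+\gamma(1-\gamma)t^2H_R^2
\succeq c_1I+\gamma(1-\gamma)t^2H_R^2
\]
for some $c_1>0$ independent of $t$. Diagonalizing $H_R$ shows that
$\tr(H_RJ^{-1})\to0$ as $t\to\infty$. The ratio of traces therefore diverges.

By \eqref{eq:prior}, $b_{13}^\top h_2=0$ on $\mathcal F_{13}$, so $H_Rh_2=0$.
Also $a^\top h_2=1$. Let $\tau_2=r_2^0/\sum_kr_k^0$. In direction $h_2$, the
feature score is $\tau_2(Y)-\pi_2$ and the conditional label information is
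$\tau_2(1-\tau_2)\le1/4$. The Cauchy--Schwarz inequality gives, for every $t$,
\[
\frac1{a^\top J^{-1}a}\le h_2^\top Jh_2\le\operatorname{Var}\tau_2(Y)+\frac1{40}.
\]

Classes 1 and 2 have mean zero. Hence $a$ is the gradient of
$\log(\pi_2/\pi_1)+\frac12\log|\Sigma_1|-\frac12\log|\Sigma_2|$. Under complete
classification the estimates of these three terms are asymptotically
independent, with variances $1/\pi_1+1/\pi_2$, $1/\pi_1$ and $1/\pi_2$.
Consequently
\[
\ARE\le\Bigl(\frac2{\pi_1}+\frac2{\pi_2}\Bigr)
\Bigl\{\operatorname{Var}\tau_2(Y)+\frac1{40}\Bigr\}.
\]
As $\Lambda\to\infty$, each $\pi_k\to1/3$ and $Y\to0$ in probability. The
bounded continuous function $\tau_2$ does not depend on $\Lambda$, so its
variance tends to zero. The bound tends to $3/10<1/3$.
\end{proof}

\end{document}
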